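# The smoothing proximal gradient algorithm for matrix rank minimization converges to local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing proximal gradient (SPG) algorithm of Yu and Zhang for minimizing a nonsmooth convex loss plus a multiple of the rank. Its known guarantees concern lifted stationary points, which may be saddle points. We treat the $\ell_1$ loss and more general piecewise linear-quadratic losses, with an arbitrary measurement operator. For all data outside an algebraic hypersurface and every smoothing exponent $\sigma\in(0,1)$, the iterates either tend to infinity or converge at the sharp rate $O(k^{-\sigma})$. With a suitable smoothing function and step size, the limit is a local minimizer of the original rank problem for almost every initial point. The objective is not perturbed, no noise is injected, and stationary points need not be isolated. Examples show that the convergence theorem originally stated for general convex losses fails for every $\sigma>0$.

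**Keywords.** Low-rank recovery, smoothing method, local minimizer, saddle avoidance, convergence rate.

## 1. Introduction

Recovering a low-rank matrix from corrupted observations leads to the problem
$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal F_{l_0}(X):=f(X)+\lambda\operatorname{rank}(X),\tag{1.1}$$
where $n\le m$, $\lambda>0$, and $f$ is convex with Lipschitz constant $L_f$. In the presence of outliers, the usual loss is
$$f(X)=\|\mathscr AX-b\|_1,\tag{1.2}$$
with a linear map $\mathscr A:\mathbb R^{m\times n}\to\mathbb R^p$. In robust matrix completion $\mathscr A$ samples entries, and in robust principal component analysis (RPCA) it is the identity.

For vectors, Bian and Chen [3] replaced cardinality by the capped-$\ell_1$ function and introduced the SPG algorithm. They proved convergence to a local minimizer, with objective error $o(k^{-a})$ for $a<1/2$. Yu and Zhang [20] carried the method over to the exact relaxation
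$$\min\ \mathcal F(X):=f(X)+\lambda\Phi(X),\qquad \Phi(X)=\sum_{i=1}^n\min\{1,\sigma_i(X)/\nu\},\qquad \beta:=\lambda/\nu>L_f.\tag{1.3}$$
Their main result [20, Theorem 3.9] asserts that bounded SPG sequences converge to lifted stationary points when the smoothing parameter is reset to $\mu_0k^{-\sigma}$ with $\sigma>1$. It gives no rate. Moreover, for matrices a lifted stationary point need not be a local minimizer.

That theorem also needs correction. The proof of [20, Proposition 3.8] discards the term $\mu_k^{-1}(X^{k+1}-X^k)$, which need not tend to zero. For $\sigma>1$ the limit can be nonstationary (Example 4.1). For $\sigma\le1$ and a general convex loss there may be no limit (Example 4.2).

Later work has concentrated on stationarity. Zhang and Yang [21] proved subsequential stationarity and rank identification for an inertial SPG method. Li, Bian and Toh [11] obtained convergence to strong stationary points of factorized models. For a related variable smoothing method, Tao gave counterexamples [17] and proved finite length under a Kurdyka–Łojasiewicz (KL) assumption when $1/2<\sigma\le1$ [18]. Xu, Li and Pong [19] developed a KL framework with rates. With KL exponent $1/2$, and steps and errors of order $k^{-\sigma}$, their Theorem 3.1(iii) gives $O(k^{1-3\sigma/2})$ for $\sigma>2/3$.

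Saddle avoidance is known for smooth objectives [10], also with vanishing steps [12, 14]. For nonsmooth objectives it is known for proximal methods with fixed parameters [6] and for noisy subgradient methods [4, 7]. To reach local minimizers, these nonsmooth results assume a strict saddle property or obtain it by adding a generic linear term to the objective, as in [9]. Perturbing only the data $b$ does not have the same effect. Continua of saddle points and failures of strict complementarity persist even in $2\times2$ RPCA (Example 4.3).

We work with losses of the form [15, Example 11.18]
$$f(X)=\max_{y\in Q}\Big\{\langle y,\mathscr AX-b\rangle-\tfrac12\langle By,y\rangle\Big\}.\tag{1.4}$$
Here $B$ is symmetric positive semidefinite, and $Q=\{y:s_j(y)\ge0,\ j=1,\dots,l\}$ is a nonempty polytope with affine $s_j$. This class contains (1.2), and hence all the concrete losses of [20]. It also contains the Huber loss and every convex piecewise linear function.

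Our main result is Theorem 3.8. It holds for every $\mathscr A$ and all $b$ outside an algebraic hypersurface, and has two parts.

1. For every $\sigma\in(0,1)$ and every initial point, either $\|X^k\|\to\infty$ or the iterates converge to a lifted stationary point at the rate $O(k^{-\sigma})$. This order is attained.
2. With a slight modification of Huber smoothing and an explicit step size condition, the limit is a **local minimizer of (1.1)** for almost every initial point.

The proof rests on a description of the stationary set that is special to manifolds of fixed rank (Theorem 2.3). It also uses a smoothing function that forces strict complementarity in the limit (Proposition 3.5).

**Notations.** We write $\|\cdot\|$ for Euclidean and Frobenius norms and the induced norms of linear maps, and $\|\cdot\|_2$ for the spectral norm. Let $\mathcal M_r$ be the manifold of matrices of rank $r$. Its normal space at $X$ is
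$$\mathcal N(X)=\{Y:X^TY=0,\ XY^T=0\},$$
and $\mathcal P_X$ is the orthogonal projector onto its tangent space. The rank-$r$ truncated singular value decomposition (SVD) of $W$ is $[W]_r$. The normal cone of $Q$ is $N_Q$. For a face $F$ of $Q$, $D_F$ is the subspace parallel to $F$ and $\Pi_F$ is the orthogonal projector onto it. Positive constants $c,C$ may change from line to line.

## 2. Lifted stationary points for almost all data

### 2.1. Multipliers and regular data

Subgradients of $f$ have norm less than $\beta$. Hence Definition 2.1, Proposition 2.2 and Lemma 2.4 of [20] reduce to the following description: $X$ is a *lifted stationary point* of (1.3) exactly when its nonzero singular values are at least $\nu$ and $\partial f(X)\cap\mathcal N(X)\ne\emptyset$. The zero matrix is always lifted stationary and a local minimizer of (1.1).

For $r\ge1$, call $(\bar X,\bar y)\in\mathcal M_r\times Q$ a *stationary pair*, with *multiplier* $\bar y$, if
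$$\mathscr A^*\bar y\in\mathcal N(\bar X),\qquad \bar\eta:=\mathscr A\bar X-b-B\bar y\in N_Q(\bar y).$$
A multiplier exists if and only if $\partial f(\bar X)\cap\mathcal N(\bar X)\neq\emptyset$. Let $F$ be the face of $Q$ containing $\bar y$ in its relative interior. Let $\hat F\supseteq F$ be the face on which $\langle\bar\eta,\cdot\rangle$ is maximal. The pair is *strictly complementary* if $F=\hat F$.

The relation $Y\in\mathcal N(X)$ is symmetric in $X$ and $Y$. This is the duality of determinantal varieties, used for least squares critical points in [8]. It lets us organize stationary pairs by their multipliers.

Partition $Q$ into finitely many smooth semialgebraic submanifolds $\mathcal Y$, each lying in the relative interior of a face and having $\operatorname{rank}\mathscr A^*y$ constant; see [5, §2.9]. Put
$$\mathcal C(\mathcal Y,r)=\{(X,y)\in\mathcal M_r\times\mathcal Y:\ \mathscr A^*y\in\mathcal N(X)\}.$$
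This is a smooth submanifold, possibly empty. Indeed, choose local smooth orthonormal bases $U(y)$ and $V(y)$ of the left and right kernels of $\mathscr A^*y$. Then its points are $(U(y)MV(y)^T,y)$ with $\operatorname{rank}M=r$.

**Definition 2.1.** The vector $b$ is *regular* if, for all $\mathcal Y$, all $r\ge1$ and all faces $F'\supseteq\mathcal Y$, the point $\Pi_{F'}b$ is a regular value of
$$\mathcal C(\mathcal Y,r)\to D_{F'},\qquad (X,y)\mapsto\Pi_{F'}(\mathscr AX-By).$$

There are finitely many such maps, and they do not depend on $b$. By Sard's theorem, the irregular $b$ form a semialgebraic null set. They therefore lie in the zero set of a nonzero polynomial. **In Sections 2 and 3, $b$ is regular.**

### 2.2. Characterization of the stationary set

**Lemma 2.2.** Let $X\in\mathcal M_r$ and $Y\in\mathcal N(X)$. Then
$$|\langle Y,Z-X\rangle|\le\frac{\|Y\|}{2\sigma_r(X)}\|Z-X\|^2\qquad(Z\in\mathcal M_r).\tag{2.1}$$
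Let $H$ be the Hessian of $\langle Y,\cdot\rangle|_{\mathcal M_r}$ at its critical point $X$. Every $\xi\in\ker H$ is the velocity at $X$ of a smooth curve in $\mathcal M_r\cap\mathcal N(Y)$.

*Proof.* For $Y\neq0$ and $s=\pm\sigma_r(X)/\|Y\|$, the matrix $X$ is a best rank-$r$ approximation of $X+sY$. Expanding $\|X+sY-Z\|^2\ge s^2\|Y\|^2$ gives (2.1).

Choose bases with $X=\operatorname{diag}(\Sigma,0)$ and $Y=\operatorname{diag}(0,Y_0)$. A tangent vector with blocks $\xi_{11},\xi_{12},\xi_{21},0$ is the velocity of the rank-$r$ curve
$$\begin{pmatrix}\Sigma+s\xi_{11}&s\xi_{12}\\ s\xi_{21}&s^2\xi_{21}(\Sigma+s\xi_{11})^{-1}\xi_{12}\end{pmatrix}.$$
Thus $\langle H\xi,\xi\rangle=2\langle Y_0,\xi_{21}\Sigma^{-1}\xi_{12}\rangle$. So $H\xi=0$ means $\xi_{21}^TY_0=0$ and $\xi_{12}Y_0^T=0$, and then the curve stays in $\mathcal N(Y)$. ∎

Fix a stationary pair $(\bar X,\bar y)$. On $\mathcal M_r\times\operatorname{aff}\hat F\times\mathbb R$ define
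$$\Gamma(X,y,\mu)=\big(\mathcal P_X\mathscr A^*y,\ \Pi_F(\mathscr AX-b-By-\mu y)\big).$$

**Theorem 2.3.** For small $|\mu|$ there are submanifolds $\mathcal Z_\mu\subset\mathcal M_r$ and points $y_\mu\in\operatorname{ri}F$, depending smoothly on $\mu$, with $\bar X\in\mathcal Z_0$ and $y_0=\bar y$, such that:

(i) $\Gamma(Z,y_\mu,\mu)=0$ for $Z\in\mathcal Z_\mu$.

(ii) The kernel of $D_{(X,y)}\Gamma(\bar X,\bar y,0)$ is $T_{\bar X}\mathcal Z_0\times\{0\}$, and $\bar y$ is the only multiplier of $\bar X$.

(iii) Near $(\bar X,\bar y,0)$, we have $\operatorname{dist}(X,\mathcal Z_\mu)+\|y-y_\mu\|\le C\|\Gamma(X,y,\mu)\|$.

*Proof.* Let $\mathcal C=\mathcal C(\mathcal Y,r)$ with $\bar y\in\mathcal Y$. By regularity and continuity, the map
$$T_{(X,y)}\mathcal C\to D_{\hat F},\qquad(\xi',\zeta')\mapsto\Pi_{\hat F}\big(\mathscr A\xi'-(B+\mu I)\zeta'\big)\tag{2.2}$$
is onto for $(X,y)\in\mathcal C$ near $(\bar X,\bar y)$ and small $|\mu|$. The first component of $\Gamma$ vanishes on $\mathcal C$. The second is a submersion there, since $D_F\subseteq D_{\hat F}$. Hence the sets
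$$\mathcal W_\mu=\{(X,y)\in\mathcal C:\Gamma(X,y,\mu)=0\}$$
locally form a smooth family of manifolds. Choose local coordinates $(a,w,\mu)$ for the domain of $\Gamma$, ranging over a product of balls, in which this family is $\{w=0\}$.

At a point of $\mathcal W_\mu$, let $(\xi,\zeta)\in\ker D_{(X,y)}\Gamma$. With $H$ as in Lemma 2.2 for $Y=\mathscr A^*y$, this means
$$H\xi+\mathcal P_X\mathscr A^*\zeta=0,\qquad \Pi_F\big(\mathscr A\xi-(B+\mu I)\zeta\big)=0,\qquad \zeta\in D_{\hat F}.$$
Every $(\xi',\zeta')$ tangent to $\mathcal C$ satisfies $H\xi'+\mathcal P_X\mathscr A^*\zeta'=0$ and $\zeta'\in D_F$. The symmetry of $H$ gives
$$\langle\zeta,\mathscr A\xi'\rangle=-\langle H\xi,\xi'\rangle=\langle\mathscr A\xi,\zeta'\rangle=\langle\zeta,(B+\mu I)\zeta'\rangle.$$
Thus $\zeta$ is orthogonal to the range of (2.2), so $\zeta=0$. Then $H\xi=0$, and Lemma 2.2 shows that $(\xi,0)$ is tangent to $\mathcal C$. The second kernel equation makes it tangent to $\mathcal W_\mu$.

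The kernel therefore equals the tangent space of $\mathcal W_\mu$, and $y$ is constant along $\mathcal W_\mu$. So $\mathcal W_\mu=\mathcal Z_\mu\times\{y_\mu\}$, which proves (i) and the first part of (ii). Since $\Gamma(a,0,\mu)=0$ and $\partial_w\Gamma$ is injective at the base point, $\|w\|\le C\|\Gamma\|$ nearby. This is (iii).

Finally, another multiplier $y'$ maximizes the same concave quadratic over $Q$ as $\bar y$. Hence $B(y'-\bar y)=0$ and $y'\in\hat F$. So $(0,y'-\bar y)$ belongs to the kernel, and $y'=\bar y$. ∎

### 2.3. Relationship with the local minimizers of (1.1)

Let $D_0=D_F\cap\ker B$ and $D_1=D_F\cap D_0^\perp$, with orthogonal projectors $\Pi_0$ and $\Pi_1$. Define
$$\pi(X)=\Pi_0(\mathscr AX-b),\qquad \ell(X)=\max_{y\in\bar y+D_1}\Big\{\langle y,\mathscr AX-b\rangle-\tfrac12\langle By,y\rangle\Big\}.$$
The maximizer $\hat y(X)$ is unique and affine in $X$, with $\hat y(\bar X)=\bar y$ and $\nabla\ell=\mathscr A^*\hat y$. We have $\pi(\bar X)=0$, and $\pi|_{\mathcal M_r}$ is a submersion at $\bar X$ by (2.2). Thus $\mathcal S=\{X\in\mathcal M_r:\pi(X)=0\}$ is locally a manifold. Let $\mathcal K$ be the Hessian of $\ell|_{\mathcal S}$ at its critical point $\bar X$.

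**Proposition 2.4.** If $\bar X$ is not a local minimizer of (1.1), then $\mathcal K$ has a negative eigenvalue.

*Proof.* Suppose $\mathcal K\succeq0$. By Theorem 2.3(i), $\mathcal Z_0\subseteq\mathcal S$ and $\hat y=\bar y$ on $\mathcal Z_0$. So $\mathcal Z_0$ consists of critical points of $\ell|_{\mathcal M_r}$.

Let $\xi\in\ker\mathcal K$. There is $\zeta_0\in D_0$ such that $\zeta=D\hat y\,\xi+\zeta_0$ satisfies $H\xi+\mathcal P_{\bar X}\mathscr A^*\zeta=0$. Also $\Pi_F(\mathscr A\xi-B\zeta)=0$, by the definition of $\hat y$ and by $\Pi_0\mathscr A\xi=0$. Theorem 2.3(ii) gives $\xi\in T_{\bar X}\mathcal Z_0$. Hence $\mathcal K$ is positive definite transversally to $\mathcal Z_0$. Taylor expansion in the transversal directions gives $\ell\ge\ell(\bar X)$ on $\mathcal S$ near $\bar X$.

A nearby $X\in\mathcal M_r$ lies within $C\|\pi(X)\|$ of $\mathcal S$, and the gradient of $\ell|_{\mathcal M_r}$ vanishes at $\bar X$. Therefore $\ell(X)\ge\ell(\bar X)-o(\|\pi(X)\|)$ as $X\to\bar X$. For some $\delta>0$, we have $\hat y(X)+\zeta\in F$ whenever $\zeta\in D_0$ and $\|\zeta\|\le\delta$. Consequently,
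$$f(X)\ge\ell(X)+\delta\|\pi(X)\|\ge\ell(\bar X)=f(\bar X).$$
Nearby matrices outside $\mathcal M_r$ have larger rank, and so have a larger value of $\mathcal F_{l_0}$ by continuity of $f$. ∎

## 3. The SPG algorithm and its convergence analysis

### 3.1. Smoothing approximation

Fix $\tau\ge0$ and put
$$R_\mu(y)=\tfrac12\langle By,y\rangle+\tfrac\mu2\|y\|^2+\tfrac\tau2\sum_{j=1}^l\big(\sqrt\mu-s_j(y)\big)_+^2,$$
$$\tilde f(X,\mu)=\max_{y\in Q}\{\langle y,\mathscr AX-b\rangle-R_\mu(y)\}.\tag{3.1}$$
For $\tau=0$ this is Nesterov's smoothing [13], which for (1.2) is Huber smoothing.

For $\mu>0$ the maximizer $y(X,\mu)$ is unique and $(\|\mathscr A\|/\mu)$-Lipschitz in $X$. Thus $\nabla\tilde f=\mathscr A^*y(X,\mu)$ is $(L/\mu)$-Lipschitz, with $L=\|\mathscr A\|^2$. On $Q$,
$$0\le\partial_\mu R_\mu(y)=\tfrac12\|y\|^2+\tfrac\tau2\sum_j\big(1-s_j(y)/\sqrt\mu\big)_+\le\kappa\tag{3.2}$$
for a constant $\kappa>0$. So $\tilde f$ is $\kappa$-Lipschitz in $\mu$, and $\tilde f(\cdot,0)=f$. Limits of maximizers are maximizers, which gives gradient consistency. Hence (3.1) is a smoothing function in the sense of [20, Definition 3.1]. Also $\|\nabla\tilde f\|\le L_f$, since $\tilde f(\cdot,\mu)$ is convex and differs from $f$ by a bounded function.

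The extra term is cheap. For (1.2), take $s_j(y)=1\pm y_i$ and $\mu\le1$. A residual entry $s$ then gives the entry
$$\operatorname{sgn}(s)\min\Big\{\frac{|s|}\mu,\ \frac{|s|+\tau(1-\sqrt\mu)}{\mu+\tau},\ 1\Big\}$$
of $y(X,\mu)$.

Fix a stationary pair and let $J=\{j:s_j(\bar y)=0\}$. Suppose $(X,y,\mu)$ is close to $(\bar X,\bar y,0)$ and $y=y(X,\mu)$. Only the indices in $J$ contribute to the sum in $R_\mu$, so optimality reads
$$\eta:=\mathscr AX-b-By-\mu y+\tau\sum_{j\in J}\big(\sqrt\mu-s_j(y)\big)_+\nabla s_j\ \in\ N_Q(y)\subseteq N_Q(\bar y).\tag{3.3}$$
Since $\eta$ is close to $\bar\eta$, no vertex outside $\hat F$ maximizes $\langle\eta,\cdot\rangle$. Also $\eta$ and the $\nabla s_j$, $j\in J$, are orthogonal to $D_F$. Therefore
$$y\in\hat F,\qquad \Pi_F(\mathscr AX-b-By-\mu y)=0,\qquad \pi(X)=\mu\Pi_0y.\tag{3.4}$$

Set $g(X,\mu)=\|\mathcal P_X\nabla\tilde f(X,\mu)\|$ and $\psi(\mu)=-\langle b,y_\mu\rangle-R_\mu(y_\mu)$. Then $\psi(\mu)\to f(\bar X)$ as $\mu\downarrow0$, because $\langle\mathscr A^*\bar y,\bar X\rangle=0$.

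**Proposition 3.1.** There is $C$ such that, for $X\in\mathcal M_r$ near $\bar X$ and all small $\mu>0$,
$$\|y(X,\mu)-y_\mu\|\le Cg(X,\mu),\qquad|\tilde f(X,\mu)-\psi(\mu)|\le Cg(X,\mu)^2,\tag{3.5}$$
$$\partial_\mu R_\mu(y)\le-\psi'(\mu)+C\|y-y_\mu\|\qquad(y\in Q).\tag{3.6}$$

*Proof.* The left sides of (3.5) are bounded, so we may assume that $g$ is small. Compactness of $Q$ and uniqueness of the multiplier then force $y=y(X,\mu)$ to be close to $\bar y$. By (3.4), $\|\Gamma(X,y,\mu)\|=g$. Theorem 2.3(iii) supplies $Z\in\mathcal Z_\mu$ with $\|X-Z\|+\|y-y_\mu\|\le Cg$.

The vector $\eta$ in (3.3) is normal to $Q$ at both $y$ and $y_\mu$, so $\langle\eta,y-y_\mu\rangle=0$. Together with $\langle\mathscr A^*y_\mu,Z\rangle=0$, this gives
$$\tilde f(X,\mu)-\psi(\mu)=\langle\mathscr A^*y_\mu,X-Z\rangle+\big[R_\mu(y_\mu)-R_\mu(y)-\langle\nabla R_\mu(y),y_\mu-y\rangle\big].$$
The first term is $O(g^2)$ by (2.1). So is the second, because $\nabla R_\mu$ is Lipschitz uniformly in small $\mu$.

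For (3.6), take a smooth curve $Z_\mu\in\mathcal Z_\mu$. Since $y_\mu'\in D_F$ and $\langle\mathscr AZ_\mu,y_\mu\rangle\equiv0$,
$$\langle b+\nabla R_\mu(y_\mu),y_\mu'\rangle=\langle\mathscr AZ_\mu,y_\mu'\rangle=-\langle Z_\mu',\mathscr A^*y_\mu\rangle=0.$$
Hence $-\psi'(\mu)=\frac12\|y_\mu\|^2+\frac\tau2|J|$. For $y\in Q$ near $\bar y$, (3.2) gives $\partial_\mu R_\mu(y)\le\frac12\|y\|^2+\frac\tau2|J|$, and (3.6) follows. For the remaining $y$ it follows from boundedness. ∎

### 3.2. SPG algorithm

We use Algorithm 1 of [20] with the exponent in $(0,1)$, and write its proximal step in closed form.

> **Algorithm SPG.** Choose $X^0$, $\mu_{-1}=\mu_0>0$, $\sigma\in(0,1)$, $\alpha>0$, $\rho>1$ and $0<\underline\gamma\le\bar\gamma$. For $k=0,1,\dots$:
>
> **Step 1.** Pick $\gamma_k\in[\underline\gamma,\bar\gamma]$. Let $r_k$ be the number of singular values of $X^k$ that are at least $\nu$.
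>
> **Step 2.** Put $t_k=\mu_k/\gamma_k$, $G^k=\nabla\tilde f(X^k,\mu_k)$ and $W^k=X^k-t_kG^k$. Form $X^{k+1}$ from an SVD of $W^k$ by keeping the first $r_k$ singular values and replacing each other one, $w$, by $(w-\beta t_k)_+$. Accept it if
> $$\tilde f(X^{k+1},\mu_k)\le\tilde f(X^k,\mu_k)+\langle G^k,X^{k+1}-X^k\rangle+\tfrac1{2t_k}\|X^{k+1}-X^k\|^2.$$
> Otherwise multiply $\gamma_k$ by $\rho$ and repeat Step 2.
>
> **Step 3.** Write $\mathcal E_k=\tilde f(X^k,\mu_{k-1})+\lambda\Phi(X^k)+\kappa\mu_{k-1}$. If $\mathcal E_k-\mathcal E_{k+1}\ge\alpha\mu_k$, keep $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

Step 2 accepts whenever $\gamma_k\ge L$, so $t_k\asymp\mu_k$. By [20, Theorem 3.3], $X^{k+1}$ minimizes
$$\tilde f(X^k,\mu_k)+\langle G^k,X-X^k\rangle+\tfrac1{2t_k}\|X-X^k\|^2+\lambda r_k+\beta\sum_{i>r_k}\sigma_i(X).$$
This model equals $\tilde f(\cdot,\mu_k)+\lambda\Phi$ at $X^k$ and bounds it above at $X^{k+1}$. Hence $\mathcal E_k$ is nonincreasing, as in [20, Lemma 3.5].

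For saddle avoidance only, we shall also require
$$\gamma_k\equiv\gamma>\frac{L}{1-L_f^2/\beta^2},\qquad \frac{\mu_0}\gamma\le\frac\nu{2\beta}.\tag{3.7}$$
Every sufficiently large $\gamma$ qualifies, and no backtracking then occurs.

### 3.3. Convergence analysis

Through Proposition 3.5, assume that $\{X^k\}$ has an accumulation point $\bar X$. Then $\mathcal E_k$ has a finite limit. Write
$$V^k=(X^k-X^{k+1})/t_k,\qquad y^k=y(X^k,\mu_k),\qquad\Delta_k=\mu_{k-1}-\mu_k.$$
The first lemma adapts arguments from [3, 21].

**Lemma 3.2.** We have $k^\sigma\mu_k\to\mu_0$. There is $r$ such that, for large $k$, the matrix $X^k$ has rank $r$, its nonzero singular values are at least $\nu$, $X^{k+1}=[W^k]_r$, and
$$\tilde f(X^{k+1},\mu_k)\le\tilde f(X^k,\mu_k)-\tfrac14t_k\|V^k\|^2.\tag{3.8}$$
Moreover, $\bar X$ is a lifted stationary point of rank $r$.

*Proof.* For $k\ge1$ there is $j\le k$ such that $\mu_j=\dots=\mu_k=\mu_0j^{-\sigma}$ and the test in Step 3 succeeds at $j,\dots,k-1$. Then $\alpha(k-j)\mu_0j^{-\sigma}\le\mathcal E_0-\lim_i\mathcal E_i$. So $k-j=O(k^\sigma)$ and $j/k\to1$.

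For $i>r_k$, Weyl's inequality gives
$$\sigma_i(X^{k+1})\le\big(\sigma_i(X^k)-(\beta-L_f)t_k\big)_+.$$
Thus $r_k$ is nonincreasing and eventually equals some $r$. Since $\sum t_k=\infty$, the remaining singular values become zero and stay zero. The case $r=0$ is now trivial, so let $r\ge1$.

For large $k$, we have $V^k=G^k+N^k$ with $N^k=(W^k-X^{k+1})/t_k\in\mathcal N(X^{k+1})$. Also $\|N^k\|\le L_f$, because $X^{k+1}$ is at least as close to $W^k$ as $X^k$ is. By the acceptance test,
$$\tilde f(X^{k+1},\mu_k)-\tilde f(X^k,\mu_k)\le-\tfrac12t_k\|V^k\|^2+\langle N^k,X^k-X^{k+1}\rangle.$$
By (2.1) the last term is $O(t_k^2\|V^k\|^2)$. This proves (3.8), and hence $\sum t_k\|V^k\|^2<\infty$.

Let $X^{k_i}\to\bar X$. Take a block of consecutive indices starting at $k_i$ on which $\sum t_k\in[1,2]$. By Cauchy–Schwarz, the distance traveled in this block tends to zero. So does the minimum of $\|V^k\|$ over the block. Hence, along some subsequence, $X^k\to\bar X$, $V^k\to0$ and $y^k\to\bar y$ for some $\bar y$. Passing to the limit in (3.1) and in $\mathcal P_{X^{k+1}}\mathscr A^*y^k=\mathcal P_{X^{k+1}}V^k$ shows that $(\bar X,\bar y)$ is a stationary pair. ∎

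We need a two-sided variant of Chung's lemma.

**Lemma 3.3.** Let $t_k\asymp k^{-\sigma}$ with $0<\sigma<1$, and let $c,A,q>0$. Suppose a bounded real sequence satisfies
$$z_{k+1}+ct_k|z_{k+1}|\le z_k+At_kk^{-q}$$
for large $k$. Then $|z_k|\le(4A/c)k^{-q}$ for large $k$.

*Proof.* Put $w_k=k^qz_k$ and $M=4A/c$. Since $1/k=o(t_k)$, eventually
$$w_{k+1}+\tfrac c2t_k|w_{k+1}|\le w_k+At_k.$$
If $w_{k+1}\ge M$, then $w_{k+1}\le w_k-At_k$. Hence $w_k$ eventually falls below $M$ and stays there.

The left side is increasing in $w_{k+1}$ for large $k$. So $w_k\le-M$ forces $w_{k+1}\le-M$, and then $(1-ct_k/4)|w_{k+1}|\ge|w_k|$. This would make $|w_k|$ grow faster than any power of $k$, contradicting boundedness of $z_k$. ∎

**Proposition 3.4.** Suppose $r\ge1$. Then $X^k\to\bar X$, $\mu_k=\mu_0k^{-\sigma}$ for large $k$, and
$$\sum_{i\ge k}\|X^{i+1}-X^i\|=O(k^{-\sigma}),\qquad\|y^k-\bar y\|=o(\sqrt{\mu_k}).$$

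*Proof.* Let $e_k=\tilde f(X^k,\mu_{k-1})-\psi(\mu_{k-1})$. Since $\mathcal E_k\to f(\bar X)+\lambda r$, we have $e_k\to0$.

Suppose that $k$ is large and $X^k$ lies in a small fixed ball around $\bar X$. The Lipschitz bounds of Section 3.1 give
$$g(X^{k+1},\mu_k)+\|y^k-y(X^{k+1},\mu_k)\|\le C\|V^k\|.$$
Therefore (3.5) yields
$$|e_{k+1}|\le C\|V^k\|^2,\qquad\|y^k-y_{\mu_k}\|\le C\|V^k\|.\tag{3.9}$$
Using $y^k$ as a competitor in (3.1), and then (3.6), we obtain
$$\tilde f(X^k,\mu_k)-\tilde f(X^k,\mu_{k-1})\le\int_{\mu_k}^{\mu_{k-1}}\partial_\mu R_\mu(y^k)\,d\mu\le\psi(\mu_k)-\psi(\mu_{k-1})+C\Delta_k(\|V^k\|+\Delta_k).$$
With (3.8) and Young's inequality, this gives
$$e_{k+1}+\tfrac18t_k\|V^k\|^2\le e_k+C\Delta_k^2/\mu_k.\tag{3.10}$$

*Convergence.* We use a signed form of the usual KL argument [1, 2]. The increasing function $\varphi(s)=\operatorname{sgn}(s)\sqrt{|s|}$ satisfies $\varphi(s+h)\le\varphi(s)+2\sqrt h$ for $h\ge0$. By (3.9),
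$$\varphi\big(e_{k+1}+\tfrac18t_k\|V^k\|^2\big)-\varphi(e_{k+1})\ge ct_k\|V^k\|.$$
Since $\mu_{k-1}/\mu_k\to1$, applying $\varphi$ to (3.10) gives
$$c\|X^{k+1}-X^k\|\le\varphi(e_k)-\varphi(e_{k+1})+C(\sqrt{\mu_{k-1}}-\sqrt{\mu_k}).$$
Start from a late iterate very close to $\bar X$. All partial sums of the right side are then small, so the sequence never leaves the ball. It has finite length and converges to $\bar X$. In particular, (3.9) and (3.10) hold for all large $k$, and they imply
$$e_{k+1}+ct_k|e_{k+1}|\le e_k+C\Delta_k^2/\mu_k.\tag{3.11}$$

*The smoothing parameter.* Fix $\varepsilon>0$. As $\Delta_k=o(\mu_k)$, the last term of (3.11) is eventually at most $\varepsilon\Delta_k$. Apply Lemma 3.3 to $z_k=e_k+\varepsilon\mu_{k-1}$, with $q=\sigma$ and $A=2c\varepsilon\mu_0$. Since $\varepsilon$ is arbitrary, $e_k=o(\mu_k)$, and (3.10) gives $V^k\to0$. Hence
$$\mathcal E_k-\mathcal E_{k+1}\le L_ft_k\|V^k\|+2\kappa\Delta_k=o(\mu_k).$$
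The test in Step 3 eventually always fails, so $\mu_k=\mu_0k^{-\sigma}$ for large $k$.

*The rates.* Now $\Delta_k^2/\mu_k=O(t_kk^{-2})$. Lemma 3.3 applied to (3.11) gives $e_k=O(k^{-2})$. Summing (3.10) and using Cauchy–Schwarz,
$$\sum_{i=k}^{2k-1}t_i\|V^i\|^2=O(k^{-1-\sigma}),\qquad\sum_{i=k}^{2k-1}t_i\|V^i\|\le C\big(k^{1-\sigma}k^{-1-\sigma}\big)^{1/2}=Ck^{-\sigma}.$$
Summation over dyadic blocks proves the first estimate. A single instance of (3.10) gives $\|V^k\|^2=O(k^{\sigma-2})=o(\mu_k)$. The second estimate follows from (3.9) and $y_\mu=\bar y+O(\mu)$. ∎

**Proposition 3.5.** If $r\ge1$ and $\tau>0$, then $(\bar X,\bar y)$ is strictly complementary.

*Proof.* Otherwise take $y^\circ\in\hat F\setminus F$. Then $\sum_{j\in J}s_j(y^\circ)>0$ and $\langle\bar\eta,y^\circ-\bar y\rangle=0$. Let $\eta^k$ be the vector (3.3) at $(X^k,y^k,\mu_k)$. Proposition 3.4 gives
$$\langle\eta^k,y^\circ-\bar y\rangle=\tau\sqrt{\mu_k}\sum_{j\in J}s_j(y^\circ)+o(\sqrt{\mu_k})>0$$
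for large $k$. This contradicts $\eta^k\in N_Q(\bar y)$. ∎

The next two lemmas follow the general plan of [10, 12, 14]: show that a local stable set is null, then pull it back. Here the smoothed gradients have unbounded Lipschitz constants and the steps can lower the rank, so we prove both parts directly.

**Lemma 3.6.** Assume (3.7). Let $(\bar X,\bar y)$ be a strictly complementary stationary pair of rank $r$ such that $\bar X$ is not a local minimizer of (1.1). It has a neighborhood $O$ in $\mathcal M_r\times Q$ with the following property. For every large $k_0$, consider the runs satisfying
$$(X^k,y^k)\in O,\qquad\mu_k=\mu_0k^{-\sigma},\qquad X^{k+1}=[W^k]_r\qquad(k\ge k_0).$$
Their iterates $X^{k_0}$ form a null subset of $\mathcal M_r$.

*Proof.* Take $O$ small enough for (3.4) to apply. Since $F=\hat F$, solving (3.4) on $D_0$ and $D_1$ gives
$$y^k=\mu_k^{-1}\pi(X^k)+y^\perp(X^k,\mu_k).$$
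Here $y^\perp$ is smooth near $(\bar X,0)$, because $B$ is positive definite on $D_1$, and $y^\perp(X,0)=\hat y(X)-\Pi_0\bar y$. Thus $X^{k+1}=T(X^k,t_k)$, where
$$T(X,t)=\big[X-\gamma^{-1}\mathscr A^*\pi(X)-t\mathscr A^*y^\perp(X,\gamma t)\big]_r$$
is smooth near $(\bar X,0)$. Also $\|\pi(X^k)\|\le Mt_k$, with $M=\gamma\max_Q\|y\|$.

Use coordinates $(u,z)$ on $\mathcal M_r$, where $z=\pi(X)$. To define $u$, take the point of $\mathcal S$ nearest to $X$, subtract $\bar X$, and project orthogonally onto $T_{\bar X}\mathcal S$. At every $X\in\mathcal S$, the differential of $u$ annihilates $\mathcal P_X\mathscr A^*D_0$, which is orthogonal to $T_X\mathcal S$. Therefore $T$ takes the form
$$u^+=u-t\,h(u)+O(\|z\|^2+t^2),\qquad z^+=\big(I-\gamma^{-1}A(u)\big)z+t\,h_1(u)+O(\|z\|^2+t^2).$$
All terms are smooth, and the remainders vanish to second order on $\{z=0,t=0\}$. The field $h$ is the gradient of $\ell|_{\mathcal S}$ in these coordinates, so $Dh(0)=\mathcal K$. The symmetric operator $A(0)=\Pi_0\mathscr A\mathcal P_{\bar X}\mathscr A^*|_{D_0}$ has spectrum in $(0,L]$, since $\pi$ is a submersion.

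By Proposition 2.4, $\mathcal K$ has negative eigenvalues. Let $-\chi$ be the largest of them, and put $\varepsilon=\chi/12$. For small $\delta$ and $t$, on the convex set $\{\|u\|\le\delta,\ \|z\|\le Mt\}$ we have
$$\|\partial_uu^+-I+t\mathcal K\|\le\varepsilon t,\qquad\|\partial_zu^+\|,\ \|\partial_uz^+\|\le C_0t,\qquad\|\partial_zz^+\|\le\vartheta<1.$$
Shrink $O$ so that $\|u\|\le\delta$ on it.

Compare two of the runs. Let $a_k$ and $a_k'$ be the norms of the components of their $u$-difference in the negative spectral subspace of $\mathcal K$ and in its orthogonal complement. Let $d_k$ be the norm of their $z$-difference. Then
$$\begin{aligned}a_{k+1}&\ge(1+\chi t_k)a_k-\varepsilon t_k(a_k+a_k')-C_0t_kd_k,\\ a'_{k+1}&\le a_k'+\varepsilon t_k(a_k+a_k')+C_0t_kd_k,\\ d_{k+1}&\le\vartheta d_k+C_0t_k(a_k+a_k').\end{aligned}$$
Set $\Lambda_k=a_k-a_k'-(\varepsilon/C_0)d_k$, and take $k_0$ so large that $2C_0t_{k_0}\le(1-\vartheta)\varepsilon/C_0$. If $\Lambda_k>0$, then
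$$\Lambda_{k+1}\ge\Lambda_k+(\chi-6\varepsilon)t_ka_k\ge(1+\chi t_k/2)\Lambda_k.$$
This would force $\Lambda_k\to\infty$, which is impossible in $O$. Hence $\Lambda_{k_0}\le0$ for every two such runs. Their iterates $X^{k_0}$ therefore lie in a Lipschitz graph of positive codimension. ∎

Call a set of matrices *negligible* if it does not contain $0$ and meets each $\mathcal M_s$, $1\le s\le n$, in a null subset of $\mathcal M_s$. Such a set has Lebesgue measure zero.

**Lemma 3.7.** Assume (3.7), and fix $\mu\in(0,\mu_0]$. If $\mathcal B$ is negligible, so is the set of matrices from which one SPG step with parameter $\mu$ can lead into $\mathcal B$.

*Proof.* The zero matrix is fixed by the step. Let $X\in\mathcal M_s$, $t=\mu/\gamma$ and $W=W(X)=X-t\nabla\tilde f(X,\mu)$. Let $r$ count the singular values of $X$ that are at least $\nu$, and let $j$ count those of $W$ that are at least $\beta t$. Weyl's inequality and $\nu\ge2\beta t$ give $r\le j\le s$. We treat each triple $(r,j,s)$ separately. If $j=0$, the new iterate is $0\notin\mathcal B$.

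For $j\ge1$, the new iterate is obtained from $X'=[W]_j$ by subtracting $\beta t$ from its singular values with indices $r+1,\dots,j$. Discard the null set of $X'\in\mathcal M_j$ having a repeated positive singular value or $\sigma_j(X')=\beta t$. On the remaining admissible $X'$, this subtraction is a local diffeomorphism of $\mathcal M_j$. So the $X'$ that can lead into $\mathcal B$ form a null set.

The map $X\mapsto[W(X)]_j$ is locally Lipschitz near the points under consideration, since $\sigma_j(W)>\sigma_{j+1}(W)$ there (with $\sigma_{n+1}=0$). By Rademacher's theorem and the coarea formula, it suffices to show that its derivative is onto at each such point where $W|_{\mathcal M_s}$ is differentiable.

Near $W$, truncation is a smooth submersion onto $\mathcal M_j$, and its derivative at $W$ has kernel $\mathcal N(X')$. If the composite derivative is not onto, some unit $Z\in T_{X'}\mathcal M_j$ is orthogonal to the range of $D(W|_{\mathcal M_s})$. Since $W(X)-X$ is $(L/\gamma)$-Lipschitz, this implies
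$$\|\mathcal P_XZ\|\le L/\gamma.\tag{3.12}$$

Write $X'=U\Sigma V^T$ in compact SVD form, and put $\epsilon=L_f/\beta$. Let $P$ project onto the orthogonal complement of the column space of $X$. Then $PU\Sigma=PWV=-tP\nabla\tilde f(X,\mu)V$, so $\|PU\|_2\le\epsilon$. The same bound holds for the row spaces. Consequently, every $N\in\mathcal N(X)$ satisfies
$$\|(I-UU^T)N(I-VV^T)\|\ge(1-\epsilon^2)\|N\|.$$
Thus $\langle N,Z\rangle^2\le\big(1-(1-\epsilon^2)^2\big)\|N\|^2$ for all such $N$. It follows that $\|\mathcal P_XZ\|\ge1-\epsilon^2$, which contradicts (3.12) and (3.7). ∎

**Theorem 3.8.** Let $f$ be given by (1.4), with arbitrary $\mathscr A$ and regular $b$. Let $\nu<\lambda/L_f$, and run SPG with the smoothing (3.1) and any $\sigma\in(0,1)$.

**(i)** For every $\tau\ge0$ and every $X^0$, either $\|X^k\|\to\infty$ or $X^k$ converges to a lifted stationary point $\bar X$. In the latter case, $\operatorname{rank}X^k=\operatorname{rank}\bar X$ for large $k$, and
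$$\|X^k-\bar X\|\le\sum_{i\ge k}\|X^{i+1}-X^i\|=O(k^{-\sigma}),\qquad|\mathcal F_{l_0}(X^k)-\mathcal F_{l_0}(\bar X)|=O(k^{-\sigma}).$$
If $\bar X\ne0$ and its multiplier satisfies $\Pi_0\bar y\ne0$, then $\|X^k-\bar X\|\asymp k^{-\sigma}$. For (1.2), this condition says that $0<|\bar y_i|<1$ for some $i$.

**(ii)** Suppose that $\tau>0$ and (3.7) holds. For all $X^0$ outside a negligible set, the limit in (i) is a local minimizer of (1.1).

*Proof.* If $\|X^k\|\not\to\infty$, there is an accumulation point and Lemma 3.2 applies. When $r=0$, the iterates eventually equal the local minimizer $0$. When $r\ge1$, the upper bounds follow from Proposition 3.4 and the Lipschitz continuity of $f$. The lower bound follows from (3.4), which gives $\Pi_0\mathscr A(X^k-\bar X)=\mu_k\Pi_0y^k$.

For (ii), cover the strictly complementary pairs that are not local minimizers by countably many of the neighborhoods in Lemma 3.6. Let $\mathcal B$ be the union of the resulting null sets over these neighborhoods and all admissible $k_0$. Then $\mathcal B$ is negligible. By Propositions 3.4 and 3.5, every run whose limit is not a local minimizer visits $\mathcal B$.

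The parameters $\mu_k$ belong to the countable set $\{\mu_0j^{-\sigma}:j\ge1\}$. Repeated use of Lemma 3.7 shows that the initial points of runs visiting $\mathcal B$ lie in a countable union of negligible sets. ∎

**Corollary 3.9.** Let $f(X)=\|X-M\|_1$, $\tau>0$, and assume (3.7). For almost every $M$ and almost every $X^0$, SPG converges at the rate $O(k^{-\sigma})$ to a local minimizer of $\|X-M\|_1+\lambda\operatorname{rank}X$. The same holds for every bounded run with $f(X)=\|P_\Omega(X-M)\|_1$, whatever the set $\Omega$ of observed entries.

*Proof.* Almost every $M$ gives regular data. In the first case, $f(X^k)\le\mathcal E_k\le\mathcal E_0$ bounds the iterates. ∎

**Remark 3.10.** The assumption $\tau>0$ enters only through Proposition 3.5. For $\tau=0$, the proof shows that, for almost every $X^0$, the limit is a local minimizer or fails strict complementarity. We have not excluded saddle points of the second kind in that case.

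## 4. Examples

The first two examples satisfy all the assumptions of [20, Theorem 3.9], except that the second has $\sigma\le1$. They explain why we change both the range of $\sigma$ and the class of losses.

**Example 4.1 (a nonstationary limit for $\sigma>1$).** Fix any algorithm parameters with $\sigma>1$. Let $m=n=1$, $f(x)=|ax-b|$, $\tau=0$ and $x^0\ge\nu$, where $0<a<\beta$ and $a^2\le\alpha\underline\gamma/2$. As long as $ax^k\le b-\mu_0$,
$$x^{k+1}=x^k+at_k,\qquad\mathcal E_k-\mathcal E_{k+1}\le\tfrac\alpha2\mu_k+2\kappa\Delta_k.$$
The successful tests in Step 3 therefore contribute at most $4\kappa\mu_0/\alpha$ to $\sum\mu_k$. The failed tests contribute at most $\mu_0(1+\sum_{j\ge1}j^{-\sigma})$. So the distance traveled is at most a constant $D$ independent of $b$. If $b>a(x^0+D)+\mu_0$, the iterates converge to a point $\bar x\ge\nu$ with $f'(\bar x)=-a$. This point is not lifted stationary.

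**Example 4.2 (no limit for $0<\sigma\le1$).** We adapt the classical spiral construction for gradient descent; see [1]. Let $m=n=3$ and
$$u(\theta)=(\sin\phi\cos\theta,\ \sin\phi\sin\theta,\ \cos\phi)^T,\qquad\phi=\pi/4+1/\theta,\qquad\theta\ge2.$$
Let $Z(s)$, $s\ge2$, be the curve $u(\theta)u(\theta)^T$ parametrized by arc length. It accumulates on a closed curve and has bounded second derivative. Comparing azimuths for nearby parameters and polar angles for distant ones gives
$$\|Z(s')-Z(s)\|\ge cs^{-2}\min\{s'-s,1\}\qquad(s'>s).\tag{4.1}$$

Put $\mu_k=\max\{k,1\}^{-\sigma}$ and $t_k=\mu_k/2$. For small $\varepsilon>0$, define
$$s_0=2,\qquad s_{k+1}=s_k+\varepsilon e^{-s_k}\frac{t_k}{1-t_k},\qquad X^k=Z(s_k).$$
The gaps $s_{k+1}-s_k$ decrease to zero and $s_k\to\infty$. So $\{X^k\}$ is bounded and does not converge.

At $X^k$, prescribe the value $h_k=\varepsilon e^{-s_k}$ and the gradient
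$$H_k=(1-t_k)\frac{X^k-X^{k+1}}{t_k}=-\varepsilon e^{-s_k}\big(Z'(s_k)+O(s_{k+1}-s_k)\big).$$
For $i\ne j$, let $s=\min\{s_i,s_j\}$ and $d=\min\{|s_i-s_j|,1\}$. Taylor's formula and monotonicity of the gaps give
$$\|H_i-H_j\|\le C\varepsilon e^{-s}d,\qquad|h_j-h_i-\langle H_i,X^j-X^i\rangle|\le C\varepsilon e^{-s}d^2.$$
By (4.1), these bounds are at most $C\varepsilon\|X^i-X^j\|$ and $C\varepsilon\|X^i-X^j\|^2$. Whitney's extension theorem [16, Chapter VI] provides a function $h$ with the prescribed values and gradients, whose gradient is $C\varepsilon$-Lipschitz.

For small $\varepsilon$, the function $\frac12\|X-I\|^2+h(X)$ is strongly convex with 2-Lipschitz gradient. Let $f$ be its infimal convolution with $L_f\|\cdot\|$, plus a constant making it nonnegative. Take $L_f>1$ so large that the gradient is unchanged on the unit ball. Then $f$ is convex, coercive and $L_f$-Lipschitz, with 2-Lipschitz gradient.

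Run SPG with $\tilde f=f$, $\mu_0=\kappa=1$, $\gamma_k=2$, $\nu=1/2$, $\beta>L_f$ and $\alpha>L_f+1$. We have
$$X^k-t_k\nabla f(X^k)=X^{k+1}+t_k(I-X^{k+1}),$$
whose singular values are $1,t_k,t_k$. Hence Step 2 returns $X^{k+1}$. The energy drops by at most $(L_f+1)\mu_k$, so Step 3 produces the prescribed $\mu_k$. Thus $\{X^k\}$ is an SPG sequence.

**Example 4.3 (a persistent segment of saddle points).** Let $f(X)=\|X-M\|_1$, with $M$ close to $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, and let $\nu\le1$ and $\beta>2$. Consider
$$X_s=s\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\max\{M_{12},M_{21}\}\le s\le\min\{M_{11},M_{22}\}.$$
Each $X_s$ is lifted stationary, with multiplier $Y=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$. Strict complementarity fails at both endpoints. Near an interior point,
$$f(uv^T)=-\langle Y,M\rangle-(u_1-u_2)(v_1-v_2),$$
so that point is not a local minimizer. It is nevertheless a fixed point of SPG when $\mu_0$ is small. Thus regular data need not give isolated or strictly complementary stationary points, and the exceptional initial points in Theorem 3.8(ii) cannot be removed.
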